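\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{{\bf E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{{\bf 1}}
\newcommand{\s}{{\bf s}}

\title{A sharp criterion for the optimality of uniform promotions\\ on dense undirected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fibich and Golan proved that in the Bass model on an infinite complete network, two identical halves of the population should receive the same promotion, and asked whether this holds on other networks. We determine how far their result extends within the class of connected undirected networks that consist of finitely many infinite groups of identical consumers. Promotions are planned in advance, may depend arbitrarily on the group and on time, and raise the external influence and the receptivity to peers as the $k$th root of the spending, where $k\ge2$. We prove that uniform promotions are optimal for all parameter values if and only if the network satisfies a hypercontractive inequality. When this inequality fails, there is a regime of weak external influences in which the best uniform profit tends to zero, while the profit of a targeted promotion tends to infinity. For two identical communities and a square-root response, the transition occurs when two thirds of the peer influences come from within the community. We also derive bounds for the stochastic model on finite networks, and show that the criterion fails on directed networks.
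\end{abstract}

\section{Introduction}

A firm that launches a new product has to decide when to promote it, and to whom. In the Bass model~\cite{Bass}, consumers adopt because of external influences and because of their peers, and the firm can spend money to strengthen either mechanism. If consumers differ, one expects targeting to be useful. If they are identical and spending has diminishing returns, one expects that they should all be treated alike.

Fibich and Golan~\cite{FG} recently developed a theory of optimal promotions for the Bass model on networks. They confirmed the second expectation for an infinite complete network that is split into two halves, with a square-root response to spending~\cite[Theorem~8]{FG}. They listed the optimality of uniform promotions as the eighth characteristic of optimal promotions, and left open whether these characteristics hold on all networks~\cite[Section~1.3]{FG}.

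We show that the eighth characteristic is not universal, and find its exact range of validity on dense undirected networks. By this we mean networks with finitely many infinite groups, in which all consumers have the same parameters and are subject to the same total peer influence. Under a uniform promotion, all of these networks have the same adoption curve. Nevertheless, {\em on some of them targeting never pays, and on others it can increase the profit by an arbitrarily large factor}. For connected networks and a $k$th root response with $k\ge 2$, the two cases are separated by the number
\[
\Lambda=\max_{g\ne0}\frac{\av{g,Wg}}{\|g\|_r^2}\ \ge 1,\qquad r=\frac{2k}{k+1},
\]
where $W$ is the matrix of peer influences between the groups. Uniform promotions are always optimal if and only if $\Lambda=1$. For a positive semidefinite $W$, this says that $W^{1/2}$ is hypercontractive from $L^r$ to~$L^2$.

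\subsection{Literature review}

Optimal advertising in the compartmental Bass model goes back to Horsky and Simon~\cite{HS}. Libai et al.~\cite{LMP} compared several rules for allocating marketing efforts among regions, and found that dispersing the efforts generally does better than concentrating them. The result closest to ours is~\cite[Theorem~8]{FG}. Its proof tracks the normalized difference between the adoption levels of the two halves, and uses the fact that both halves see the same adopters. Fibich and Levin~\cite{FL} proved that the compartmental model is an upper bound for the adoption level on networks with homogeneous rates. Targeted promotions make the rates heterogeneous, and Theorem~\ref{thm:compare} below gives a bound of this type in terms of the average spending.

In epidemiology, Delmas et al.~\cite{DDZ} studied when uniform vaccination is the best or the worst strategy on networks of constant degree. They gave sufficient conditions in terms of the convexity or concavity of the effective reproduction number. In their problem the allocation is static, the cost is linear, and the objective is an eigenvalue. Our allocations vary in time. This is a real difference, since in positive linear systems a time-dependent control can produce faster growth than every constant one~\cite{FMC,GSM}.

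The quantity $\Lambda$ is a weighted version of the $r$-spectral radius of a graph~\cite{KLM}. The relation between such quotients and eigenvalue optimization under an $L^k$ constraint is classical~\cite{Keller}. So is the use of hypercontractivity and H\"older's inequality to bound the growth of a perturbed semigroup~\cite{Nelson}. We refer to~\cite{OD} for background on hypercontractivity. We are not aware of an earlier link between hypercontractivity and optimal promotions.

\subsection{Methodological contributions}

The maximum principle, on which most of~\cite{FG} is based, gives necessary conditions. To exclude all targeted promotions we need a global comparison. We first pass to the cumulative adoption rates and replace the nonlinearity by a tangent line, as was done for the SI model in~\cite{LTE}. We take the tangent along the compartmental solution, so that nothing is lost for uniform promotions when $\Lambda=1$. This leaves a linear system with an arbitrary time-dependent diagonal control.

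The standard way to bound such a system uses the operator norm of $W$ from $L^r$ to its dual. This norm gives the wrong answer in general. For example, it exceeds one on the complete bipartite network, where uniform promotions turn out to be optimal. Our main tool is instead the Lyapunov function
\[
V(g)=2\|g\|_r^2-\Lambda^{-1}\av{g,Wg}.
\]
It yields the exact growth rate on every connected undirected network. By the sharp uniform convexity of $L^r$~\cite{BCL}, it also controls the value of targeted advertising. This last step requires $r\ge\frac43$, and the endpoint is precisely the square-root response.

\subsection{Characteristics of targeted promotions}

The following statements refer to the model of Section~\ref{sec:model}. In particular, promotions are open-loop, word-of-mouth promotions act on the receptivity of nonadopters, and $k\ge2$. In the first three statements the network is dense, connected, and undirected.

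\begin{enumerate}
\item {\em If $\Lambda=1$, spreading the same spending uniformly never lowers the adoption level, and strictly raises the profit of any non-uniform promotion} (Theorem~\ref{thm:uniform}).

\item {\em In the limit of weak external influences, with a finite planning horizon, targeting divides the income per sale that is needed for a profitable launch by exactly $\Lambda^k$} (Theorem~\ref{thm:threshold}). Hence, if $\Lambda>1$, uniform promotions do not guarantee any positive fraction of the optimal profit.

\item {\em With two identical communities and a square-root response, $\Lambda=1$ if and only if at most two thirds of the peer influences are internal} (Corollary~\ref{cor:two}). Beyond this point, it can be better to spend most of the budget on one of two indistinguishable communities.

\item {\em On directed networks, $\Lambda=1$ is not sufficient} (Theorem~\ref{thm:directed}). In our example, the firm gains by rotating its spending among four groups.
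\end{enumerate}

\subsection{Paper organization}

Section~\ref{sec:model} presents the model. Section~\ref{sec:opt} bounds what targeting can achieve, and Section~\ref{sec:subopt} shows that the bound is sharp. Section~\ref{sec:comm} evaluates the criterion on networks with communities. Sections~\ref{sec:finite} and~\ref{sec:directed} treat finite and directed networks. The longer proofs are in the appendices.

\section{Model formulation}
\label{sec:model}

The population consists of $K$ groups with shares $\mu_i>0$, where $\sum_i\mu_i=1$. A consumer in group~$i$ receives a fraction $w_{ij}\ge0$ of her peer influences from group~$j$. Except in Section~\ref{sec:directed}, we assume that
\begin{equation}
\label{eq:W}
\sum_{j=1}^K w_{ij}=1,\qquad \mu_iw_{ij}=\mu_jw_{ji}.
\end{equation}
The first condition says that the population is homogeneous, and the second that the network is undirected. The network is {\em connected} if the matrix $W=(w_{ij})$ is irreducible. The complete network is given by $w_{ij}=\mu_j$.

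Products, powers, and inequalities of vectors are understood componentwise, and $\one:=(1,\dots,1)$. For $g,h\in\mathbb R^K$ and $a\ge1$, let
\[
\av{g}:=\sum_{i=1}^K\mu_ig_i,\qquad \av{g,h}:=\av{gh},\qquad \|g\|_a:=\av{|g|^a}^{1/a}.
\]
The norm $\|g\|_a$ is nondecreasing in $a$. By~\eqref{eq:W} and Jensen's inequality,
\begin{equation}
\label{eq:Wfacts}
W\one=\one,\qquad \av{g,Wh}=\av{Wg,h},\qquad \av{Wg}=\av{g},\qquad \|Wg\|_a\le\|g\|_a .
\end{equation}

A {\em promotion} $\s(t)=(s_p(t),s_q(t))$ specifies the spending rates $s_p^i(t),s_q^i(t)\ge0$ per consumer in each group. They are piecewise continuous, and are chosen in advance. As in~\cite[Sections~8 and~9]{FG}, the external influence rate and the receptivity to peers in group~$i$ are $p_i(t):=p(s_p^i(t))$ and $q_i(t):=q(s_q^i(t))$, where
\begin{equation}
\label{eq:response}
p(s):=p_0+b_ps^{1/k},\qquad q(s):=q_0+b_qs^{1/k},\qquad k\ge2,
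\end{equation}
and $p_0,q_0,b_p,b_q>0$. We write ${\bf p}:=(p_1,\dots,p_K)$ and ${\bf q}:=(q_1,\dots,q_K)$. The fraction $f_i$ of adopters within group~$i$ solves
\begin{equation}
\label{eq:ode}
\frac{df_i}{dt}=(1-f_i)\Big(p_i(t)+q_i(t)\,(Wf)_i\Big),\qquad f_i(0)=0,\qquad i=1,\dots,K.
\end{equation}
This system is the exact limit of the stochastic Bass model as the groups become infinite, see Section~\ref{sec:finite}. The overall adoption level is $\av{f(t)}$, and the profit per consumer is
\begin{equation}
\label{eq:profit}
\Pi[\s]:=\gamma\int_0^Te^{-\theta t}\frac{d\av f}{dt}\,dt-B[\s],\qquad B[\s]:=\int_0^Te^{-\theta t}\av{s_p+s_q}\,dt .
\end{equation}
Here $\gamma>0$ is the income per sale, $\theta\ge0$ is the discount rate, and $0<T\le\infty$ is the planning horizon. If $T=\infty$, we require that $\theta>0$ and $B[\s]<\infty$. Integration by parts gives
\begin{equation}
\label{eq:parts}
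\Pi[\s]=\gamma\Big(e^{-\theta T}\av{f(T)}+\theta\int_0^Te^{-\theta t}\av{f(t)}\,dt\Big)-B[\s],
\end{equation}
where the first term is absent if $T=\infty$.

A promotion is {\em uniform} if $s_p^i(t)$ and $s_q^i(t)$ do not depend on~$i$, for almost every~$t$. Let
\[
\Pi^{\rm opt}:=\sup_{\s}\Pi[\s],\qquad \Pi^{\rm unif}:=\sup_{\s\ {\rm uniform}}\Pi[\s].
\]
Since $\Pi[0]>0$, we have $0<\Pi^{\rm unif}\le\Pi^{\rm opt}$. Given $\s$, we denote by $\bar\s$ the uniform promotion that spends $\av{s_p(t)}$ and $\av{s_q(t)}$ on every consumer. Then $B[\bar\s]=B[\s]$, and the rates under $\bar\s$ are
\[
P(t):=p(\av{s_p(t)}),\qquad Q(t):=q(\av{s_q(t)}).
\]
Because $W\one=\one$, the adoption level of each group under $\bar\s$ is the solution $f^{\rm compart}(t;P,Q)$ of the compartmental Bass model
\[
\frac{d\phi}{dt}=(1-\phi)\big(P(t)+Q(t)\phi\big),\qquad \phi(0)=0.
\]
In particular, $\Pi^{\rm unif}$ does not depend on the network.

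Finally, we define the {\em targeting index} of the network by
\begin{equation}
\label{eq:Lambda}
\Lambda:=\max_{g\ne0}\frac{\av{g,Wg}}{\|g\|_r^2},\qquad r:=\frac{2k}{k+1}\in\Big[\frac43,2\Big).
\end{equation}
The choice $g=\one$ shows that $\Lambda\ge1$. Since $W$ has nonnegative entries,
\begin{equation}
\label{eq:abs}
|\av{g,Wg}|\le\av{|g|,W|g|}\le\Lambda\|g\|_r^2,\qquad g\in\mathbb R^K.
\end{equation}

\section{Optimality of uniform promotions}
\label{sec:opt}

Our first result says that targeting can do no more than multiply the rates of the uniform promotion by~$\Lambda$.

\begin{theorem}
\label{thm:compare}
Consider the Bass model~{\rm(\ref{eq:response},~\ref{eq:ode})} on an undirected network~\eqref{eq:W}. For every promotion~$\s$,
\begin{equation}
\label{eq:compare}
\av{f(t)}\le f^{\rm compart}(t;\Lambda P,\Lambda Q)
\end{equation}
throughout the planning horizon. If $\Lambda=1$ and equality holds at some $t_1>0$, then $\s$ is uniform on $[0,t_1]$.
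\end{theorem}
\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

\begin{theorem}
\label{thm:uniform}
Assume the conditions of Theorem~{\rm\ref{thm:compare}}, and let $\Lambda=1$. Then $\Pi[\s]\le\Pi[\bar\s]$ for every promotion $\s$, with equality only if $\s$ is uniform.
\end{theorem}
\begin{proof}
The two promotions have the same cost, and the right-hand side of~\eqref{eq:compare} is the adoption level under $\bar\s$. If $\s$ is not uniform, there is $t_0<T$ such that~\eqref{eq:compare} is strict for all $t>t_0$. The result follows from~\eqref{eq:parts}.
\end{proof}

On the complete network, $\av{g,Wg}=\av{g}^2\le\|g\|_r^2$. Hence, Theorem~\ref{thm:uniform} recovers the suboptimality of non-uniform promotions in~\cite[Section~8]{FG}, now for any partition of the population and any $k\ge2$. Note that we compare $\s$ with the promotion that averages the spending, whereas~\cite{FG} averages the rates.

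The proof of inequality~\eqref{eq:compare} uses the response functions only through the bounds $\|{\bf p}\|_2\le P$ and $\|{\bf q}\|_k\le Q$. By Jensen's inequality, these hold whenever $p(s)^2$ and $q(s)^k$ are concave. For example, \eqref{eq:compare} holds with $k=2$ for the logarithmic responses $p_0+b_p\ln(1+s)$ and $q_0+b_q\ln(1+s)$, provided that $b_p\le p_0$ and $b_q\le q_0$. This includes the baseline parameters in the simulations of~\cite{FG}.

\section{Suboptimality of uniform promotions}
\label{sec:subopt}

When $\Lambda>1$, a maximizer in~\eqref{eq:Lambda} tells the firm where to spend.

\begin{lemma}
\label{lem:EL}
On a connected undirected network, the maximum in~\eqref{eq:Lambda} is attained at a vector $g_*>0$ such that $\|g_*\|_r=1$ and $Wg_*=\Lambda g_*^{r-1}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:abs}, there is a maximizer $g_*\ge0$ with $\|g_*\|_r=1$. Since $r>1$, the quotient in~\eqref{eq:Lambda} is differentiable away from the origin. Its gradient vanishes at $g_*$, which gives $Wg_*=\Lambda g_*^{r-1}$. If $g_*$ vanishes at~$i$, this equation shows that it vanishes at every $j$ with $w_{ij}>0$. By connectivity it then vanishes identically, which is impossible.
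\end{proof}

Consider a product that has to spread by word of mouth, because external influences are weak. We fix $q_0,b_q,c>0$, $\theta\ge0$, and $T<\infty$, and for $0<\varepsilon<1$ we set
\begin{equation}
\label{eq:regime}
p_0=b_p=\varepsilon,\qquad \gamma=c\,\frac{\ln^k(1/\varepsilon)}{b_q^k\,I^{k-1}},\qquad I:=\int_0^Te^{-\theta t/(k-1)}\,dt .
\end{equation}
Thus, $c$ measures the income per sale, relative to the cost of amplifying an adoption level of order $\varepsilon$ to one of order one by a uniform promotion.

\begin{theorem}
\label{thm:threshold}
Consider the Bass model~{\rm(\ref{eq:response},~\ref{eq:ode})} on a connected undirected network, with the parameters~\eqref{eq:regime}. Then
\[
\lim_{\varepsilon\to0}\Pi^{\rm unif}=
\begin{cases}0,&c<1,\\ \infty,&c>1,\end{cases}
\qquad\qquad
\lim_{\varepsilon\to0}\Pi^{\rm opt}=
\begin{cases}0,&c<\Lambda^{-k},\\ \infty,&c>\Lambda^{-k}.\end{cases}
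\]
For $c>\Lambda^{-k}$, the profit tends to infinity along promotions in which $s_p\equiv0$ and $s_q(t)$ is a scalar multiple of $g_*^r$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

In the window $\Lambda^{-k}<c<1$, no uniform promotion makes a substantial profit, but a targeted one does. A fixed division of the budget among the groups suffices to reach the lower end of this window. Theorems~\ref{thm:uniform} and~\ref{thm:threshold} give our main result.

\begin{corollary}
\label{cor:main}
Consider the Bass model~{\rm(\ref{eq:response},~\ref{eq:ode})} on a connected undirected network, and fix $k\ge2$. The following statements are equivalent:
\begin{enumerate}
\item $\av{g,Wg}\le\|g\|_{2k/(k+1)}^2$ for all $g\in\mathbb R^K$, that is, $\Lambda=1$.
\item $\Pi^{\rm opt}=\Pi^{\rm unif}$ for all admissible values of $p_0,q_0,b_p,b_q,\gamma,\theta,T$.
\item The ratio $\Pi^{\rm opt}/\Pi^{\rm unif}$ is bounded over these values.
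\end{enumerate}
\end{corollary}

When $\Lambda>1$, we do not claim that targeting pays for every choice of the parameters. The proof of Theorem~\ref{thm:threshold} does show, however, that the constant in Theorem~\ref{thm:compare} is the best possible on each network.

\begin{corollary}
On a connected undirected network, inequality~\eqref{eq:compare} fails for some parameters and some promotion if $\Lambda$ is replaced by any $\nu\in(0,\Lambda)$.
\end{corollary}
\begin{proof}
Otherwise, Lemma~\ref{lem:upper} in Appendix~\ref{app:threshold} would give $\Pi^{\rm opt}\to0$ for $\Lambda^{-k}<c<\nu^{-k}$.
\end{proof}

\section{Networks with communities}
\label{sec:comm}

The simplest departure from the setting of~\cite[Theorem~8]{FG} keeps the two identical halves, and lets consumers give more weight to their own half.

\begin{corollary}
\label{cor:two}
Let $k=2$, $\mu_1=\mu_2=\frac12$, $w_{11}=w_{22}=w$, and $w_{12}=w_{21}=1-w$, where $0\le w<1$. Then
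\[
\Lambda^2=
\begin{cases}
1,& w\le\frac23,\\[1mm]
1+\dfrac{(3w-2)^2}{w^2-2(1-w)^2},& w>\frac23.
\end{cases}
\]
Hence, uniform promotions are optimal for all parameter values if and only if $w\le\frac23$.
\end{corollary}
\begin{proof}
Here $r=\frac43$. By Lemma~\ref{lem:EL}, there is a maximizer of the form $g=(a^3,a^{-3})$, $a>0$, and $Wg$ is proportional to $(a,a^{-1})$. This condition reads
\[
(a^2-a^{-2})\big(w-(1-w)(a^2+a^{-2})\big)=0 .
\]
At $a=1$, the quotient in~\eqref{eq:Lambda} equals one. Any other solution satisfies $a^2+a^{-2}=z:=\frac{w}{1-w}$, and exists if and only if $z>2$. At such a solution,
\[
\av{g,Wg}=\frac{w(z^3-3z)+2(1-w)}{2}=\frac{(z-1)(z^2-2)}2,\qquad \|g\|_{4/3}^2=\Big(\frac{z^2-2}{2}\Big)^{3/2}.
\]
The square of the quotient is therefore $\frac{2(z-1)^2}{z^2-2}=1+\frac{(z-2)^2}{z^2-2}>1$.
\end{proof}

Intuitively, moving money from one community to the other lowers the average receptivity, because of diminishing returns. It also places the more receptive consumers next to the larger number of adopters. Both effects are of second order in the amount moved, and during the phase of exponential growth the latter prevails when $w>\frac23$. The resulting asymmetry can be large. For $w=0.8$ we have $\Lambda^2=\frac97$, and the promotion of Theorem~\ref{thm:threshold} divides the budget in the ratio $(2+\sqrt3)^4\approx194$ to one.

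For communities of arbitrary number and sizes, the threshold follows from a known hypercontractive inequality.

\begin{theorem}[\cite{Bonami,Olesz,Wolff}; see also {\cite[Chapters~9 and~10]{OD}}]
\label{thm:hyper}
Let $K\ge2$, $1<r<2$, $r':=\frac r{r-1}$, $m:=\min_i\mu_i$, and $\ell:=\ln\frac{1-m}m$. For $0\le\rho\le1$, the inequality $\rho\av{g^2}+(1-\rho)\av g^2\le\|g\|_r^2$ holds for all $g\in\mathbb R^K$ if and only if
\[
\rho\le\rho_c:=\frac{\sinh(\ell/r')}{\sinh(\ell/r)},
\]
where $\rho_c:=r-1$ if $\ell=0$.
\end{theorem}

\begin{corollary}
Let $K\ge2$ and $w_{ij}=\rho\,\delta_{ij}+(1-\rho)\mu_j$, where $0\le\rho<1$. Then uniform promotions are optimal for all parameter values if and only if $\rho\le\rho_c$, with $r$ as in~\eqref{eq:Lambda}. For the square-root response,
\[
\rho_c=\frac{\sqrt{m(1-m)}}{1+\sqrt{m(1-m)}} .
\]
\end{corollary}
\begin{proof}
We have $\av{g,Wg}=\rho\av{g^2}+(1-\rho)\av g^2$, so the first claim follows from Corollary~\ref{cor:main} and Theorem~\ref{thm:hyper}. If $r=\frac43$, then $1/\rho_c=1+2\cosh(\ell/2)=1+(m(1-m))^{-1/2}$.
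\end{proof}

Thus, {\em the threshold depends only on the size of the smallest community}. On general networks, the following tests are available.

\begin{corollary}
Consider an undirected network with $K\ge2$, and let $\rho_2$ be the second largest eigenvalue of $W$.
\begin{enumerate}
\item If $\rho_2\le0$, then $\Lambda=1$.
\item If $\rho_2>\frac{k-1}{k+1}$, then $\Lambda>1$.
\item If a union of groups with population share $m$ receives more than a fraction $m^{1/k}$ of its peer influences from within, then $\Lambda>1$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case, $\av{g,Wg}\le\av g^2\le\|g\|_r^2$. In the second, let $Wh=\rho_2h$, where $\av h=0$ and $\av{h^2}=1$, and take $g=\one+\delta h$. Then $\av{g,Wg}=1+\rho_2\delta^2$ and $\|g\|_r^2=1+(r-1)\delta^2+O(\delta^3)$, and $r-1=\frac{k-1}{k+1}$. In the third, the indicator $g$ of the union satisfies $\av{g,Wg}>m^{1+1/k}=\|g\|_r^2$.
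\end{proof}

\section{Targeted promotions on finite networks}
\label{sec:finite}

We now turn to the stochastic Bass model on $M$ nodes, and let the firm target each node separately. Thus, $K=M$, $\mu_i=1/M$, and $W$ is any symmetric stochastic matrix. Let $X_i(t)\in\{0,1\}$ indicate whether node~$i$ has adopted. Initially $X_i(0)=0$, adoption is permanent, and a nonadopter~$i$ adopts at the rate
\begin{equation}
\label{eq:stoch}
\lambda_i(t)=p_i(t)+q_i(t)\sum_{j=1}^Mw_{ij}X_j(t).
\end{equation}
Diagonal entries of $W$ are allowed, and have no effect on this process. Replacing $f$ by $\E[X]$ in~\eqref{eq:profit} defines the profits $\Pi_M[\s]$, $\Pi_M^{\rm opt}$, and $\Pi_M^{\rm unif}$.

The next lemma relates this model to~\eqref{eq:ode}. Estimates of this kind are known, see~\cite{CVM,SK} for the left inequality and~\cite{SrK} for related error bounds. We include a proof that allows for time-dependent rates.

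\begin{lemma}
\label{lem:mf}
Let $f$ solve~\eqref{eq:ode} with the same matrix and rates as in~\eqref{eq:stoch}. Let $\omega:=\max_{i,j}w_{ij}$ and $\tau(t):=\int_0^t\max_iq_i$. Then
\[
0\le f_i(t)-\E[X_i(t)]\le\omega\,e^{2\tau(t)},\qquad i=1,\dots,M.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mf}.
\end{proof}

A network of Section~\ref{sec:model} with rational shares has an {\em $M$-node version} whenever all the $\mu_iM$ are integers. In it, group~$i$ has $\mu_iM$ nodes, and the weight between a node of group~$i$ and a node of group~$j$ is $w_{ij}/(\mu_jM)$. This matrix is symmetric and stochastic, and $\omega=O(1/M)$. If the promotion is constant on each group, the $M$ equations~\eqref{eq:ode} reduce to the original $K$ equations. Hence, Lemma~\ref{lem:mf} justifies the model of Section~\ref{sec:model}.

\begin{corollary}
Consider the stochastic Bass model~{\rm(\ref{eq:response},~\ref{eq:stoch})} with $T<\infty$.
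\begin{enumerate}
\item For every symmetric stochastic $W$, the expected adoption level satisfies the bound~\eqref{eq:compare}.
\item If $\Lambda=1$, then $\Pi_M^{\rm opt}-\Pi_M^{\rm unif}\le C\omega\le C(2/M)^{1/k}$, where $C$ does not depend on $W$ or $M$.
\item Consider a connected undirected network of groups with rational shares and $\Lambda>1$. For every $R>0$ there are parameter values such that $\Pi_M^{\rm opt}>R$ and $\Pi_M^{\rm unif}<1/R$ on all of its sufficiently large $M$-node versions.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:compare} and Lemma~\ref{lem:mf}.

For the second, it suffices to consider promotions with $B[\s]\le\gamma$, since all others lose money. By H\"older's inequality, they satisfy $\int_0^TQ\le\tau_0:=q_0T+b_q(\gamma e^{\theta T})^{1/k}T^{1-1/k}$. By~\eqref{eq:parts}, Lemma~\ref{lem:mf}, and Theorem~\ref{thm:uniform},
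\[
\Pi_M[\s]\le\Pi[\s]\le\Pi[\bar\s]\le\Pi_M[\bar\s]+\gamma e^{2\tau_0}\omega .
\]
Testing $\Lambda=1$ on the indicators of one and of two nodes gives $\omega\le(2/M)^{1/k}$.

For the third, Theorem~\ref{thm:threshold} provides parameters and a bounded promotion $\s$ with $\Pi[\s]>R$ and $\Pi^{\rm unif}<1/R$. By Lemma~\ref{lem:mf}, $\Pi_M[\s]\to\Pi[\s]$ and $\Pi_M^{\rm unif}\le\Pi^{\rm unif}$.
\end{proof}

The third claim relies on the groups being large. We do not obtain a necessary and sufficient condition for a fixed finite network, or for sparse networks.

\section{Targeted promotions on directed networks}
\label{sec:directed}

If the second condition in~\eqref{eq:W} is dropped, the index~\eqref{eq:Lambda} is still defined, and uniform promotions still lead to the compartmental model. The index then depends only on the symmetric part of $W$. It therefore misses the possibility of moving the promotion along the direction in which the product spreads.

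\begin{theorem}
\label{thm:directed}
Let $k=2$. Consider four groups of equal size, indexed modulo~$4$, and let
\[
w_{j,j}=\tfrac49,\qquad w_{j,j+1}=\tfrac49,\qquad w_{j,j+2}=\tfrac19,\qquad w_{j,j+3}=0 .
\]
Then $\Lambda=1$. Nevertheless, there is $c_0<1$ such that for the parameters~\eqref{eq:regime} with $c_0<c<1$,
\[
\lim_{\varepsilon\to0}\Pi^{\rm unif}=0,\qquad \lim_{\varepsilon\to0}\Pi^{\rm opt}=\infty .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:directed}.
\end{proof}

Hence, Theorem~\ref{thm:uniform} does not extend to directed networks, even if all consumers exert and receive the same total influence. We leave open the corresponding criterion for directed networks, and for promotions that target the contagiousness of adopters.

\appendix

\section{Proof of Theorem~\ref{thm:compare}}
\label{app:compare}

Let $r':=\frac{r}{r-1}=\frac{2k}{k-1}$, so that $\frac1k+\frac2{r'}=1$. Define
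\begin{equation}
\label{eq:V}
V(g):=2\|g\|_r^2-\frac1\Lambda\av{g,Wg}.
\end{equation}
By~\eqref{eq:Lambda}, $V(g)\ge\|g\|_r^2$. We first bound the growth of $V$ under an arbitrary control.

\begin{lemma}
\label{lem:growth}
Let $y(t)\ge0$ be a piecewise-continuous vector function, and let $g'=y\,Wg$ with $g(0)>0$. Then, wherever $y$ is continuous,
\[
\frac{d}{dt}V(g)\le2\Lambda\|y\|_k\,V(g).
\]
\end{lemma}
\begin{proof}
The solution $g$ remains positive. Let $h:=Wg$ and $\xi:=\|g\|_r^{2-r}g^{r-1}$. Then $\|\xi\|_{r'}=\|g\|_r$ and $\frac d{dt}\|g\|_r^2=2\av{\xi,g'}$. By the symmetry of $W$, $\frac d{dt}\av{g,Wg}=2\av{h,g'}$. Since $2\xi h-h^2/\Lambda\le\Lambda\xi^2$, H\"older's inequality gives
\[
\frac{d}{dt}V(g)=2\av{y,\,2\xi h-h^2/\Lambda}\le2\Lambda\av{y,\xi^2}\le2\Lambda\|y\|_k\|\xi\|_{r'}^2=2\Lambda\|y\|_k\|g\|_r^2\le2\Lambda\|y\|_kV(g).\qedhere
\]
\end{proof}

The next lemma is the step that requires $r\ge\frac43$.

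\begin{lemma}
\label{lem:L2}
For every vector $g>0$, we have $\|Wg\|_2^2\le\Lambda V(g)$.
\end{lemma}
\begin{proof}
We use the uniform convexity inequality~\cite{BCL}
\begin{equation}
\label{eq:BCL}
\|(1-a)g+ax\|_r^2+(r-1)a(1-a)\|g-x\|_r^2\le(1-a)\|g\|_r^2+a\|x\|_r^2,\qquad 0\le a\le1,
\end{equation}
for positive vectors $g$ and $x$. For completeness, we recall the proof in this case. Let $d:=x-g$, $z:=g+ad$, and $N(a):=\|z\|_r^2$. Then
\[
N''=2(2-r)\|z\|_r^{2-2r}\av{z^{r-1}d}^2+2(r-1)\|z\|_r^{2-r}\av{z^{r-2}d^2}\ge2(r-1)\|d\|_r^2,
\]
by H\"older's inequality applied to $|d|^r=(z^{r-2}d^2)^{r/2}(z^r)^{1-r/2}$. Hence $N(a)-(r-1)a^2\|d\|_r^2$ is convex, which gives~\eqref{eq:BCL}.

Take $a=\frac14$ in~\eqref{eq:BCL}. Since $3(r-1)\ge1$, we obtain
\[
\|3g+x\|_r^2+\|g-x\|_r^2\le12\|g\|_r^2+4\|x\|_r^2 .
\]
Let $h:=Wg>0$. By the symmetry of $W$, by~\eqref{eq:abs}, and by the last inequality,
\[
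8\av{g+x,h}=\av{3g+x,W(3g+x)}-\av{g-x,W(g-x)}\le\Lambda\big(12\|g\|_r^2+4\|x\|_r^2\big).
\]
Choose $x:=\Lambda^{-1}\|h\|_{r'}^{2-r'}h^{r'-1}$. Then $\av{x,h}=\|h\|_{r'}^2/\Lambda$ and $\|x\|_r=\|h\|_{r'}/\Lambda$, and so
\[
\frac1\Lambda\|h\|_{r'}^2\le3\Lambda\|g\|_r^2-2\av{g,h}.
\]
Finally, $\|h\|_r\le\|g\|_r$ by~\eqref{eq:Wfacts}. Therefore,
\[
\|h\|_2^2\le\|h\|_r\|h\|_{r'}\le\frac12\Big(\Lambda\|g\|_r^2+\frac1\Lambda\|h\|_{r'}^2\Big)\le2\Lambda\|g\|_r^2-\av{g,h}=\Lambda V(g).\qedhere
\]
\end{proof}

Applying these two lemmas to an adjoint equation gives the linear version of the theorem.

\begin{lemma}
\label{lem:linear}
Let $a(t),y(t)\ge0$ be piecewise-continuous vector functions, and let $v'=a+y\,Wv$ with $v(0)=0$. Then
\[
\av{v(t)}\le\Lambda\int_0^t\|a(\sigma)\|_2\,\exp\Big(\Lambda\int_\sigma^t\|y\|_k\Big)\,d\sigma .
\]
\end{lemma}
\begin{proof}
Fix $t$, and let $g(\sigma)$ solve $g'=-y\,Wg$ on $[0,t]$ with $g(t)=\one$. Then $g\ge\one$. By the symmetry of~$W$,
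\[
\frac{d}{d\sigma}\av{Wg,v}=-\av{y\,Wg,Wv}+\av{Wg,\,a+y\,Wv}=\av{Wg,a}.
\]
Hence $\av{v(t)}=\int_0^t\av{Wg,a}\le\int_0^t\|Wg\|_2\|a\|_2$. By Lemma~\ref{lem:L2}, and by Lemma~\ref{lem:growth} in reversed time,
\[
\|Wg(\sigma)\|_2^2\le\Lambda V(g(\sigma))\le\Lambda V(\one)\exp\Big(2\Lambda\int_\sigma^t\|y\|_k\Big).
\]
Since $\Lambda V(\one)=2\Lambda-1\le\Lambda^2$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:compare}}]
By Minkowski's inequality and $k\ge2$,
\begin{equation}
\label{eq:PQ}
\|{\bf p}\|_2\le\|{\bf p}\|_k\le p_0+b_p\av{s_p}^{1/k}=P,\qquad \|{\bf q}\|_2\le\|{\bf q}\|_k\le Q .
\end{equation}
Let $F(x):=1-e^{-x}$. Write $f_i=F(u_i)$ and $f^{\rm compart}(t;\Lambda P,\Lambda Q)=F(U(t))$. Then
\[
u'={\bf p}+{\bf q}\,WF(u),\qquad U'=\Lambda\big(P+QF(U)\big),\qquad u(0)=0,\quad U(0)=0 .
\]
Let $\alpha(t)+\beta(t)x$ be the tangent line to $F$ at $x=U(t)$. Thus, $\beta=e^{-U}>0$ and $\alpha=F(U)-\beta U$. By the strict concavity of $F$, we have $\alpha\ge F(0)=0$, and
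\[
\eta_i:=\alpha+\beta u_i-F(u_i)\ge0,\qquad\text{with equality only if }u_i=U .
\]
Let $v$ solve
\[
v'={\bf p}+\alpha{\bf q}+\beta{\bf q}\,Wv,\qquad v(0)=0 .
\]
Since $W\one=\one$, the difference $d:=v-u$ satisfies
\begin{equation}
\label{eq:d}
d'=\beta{\bf q}\,Wd+{\bf q}\,W\eta,\qquad d(0)=0 .
\end{equation}
All the coefficients and the forcing term are nonnegative. Hence, $d$ is nonnegative and nondecreasing. By Lemma~\ref{lem:linear} and~\eqref{eq:PQ},
\[
\av{u(t)}\le\av{v(t)}\le\int_0^t\Lambda(P+\alpha Q)(\sigma)\exp\Big(\Lambda\int_\sigma^t\beta Q\Big)\,d\sigma=U(t),
\]
where the last equality holds because $U'=\Lambda(P+\alpha Q)+\Lambda\beta QU$. By Jensen's inequality, $\av f\le F(\av u)\le F(U)$, which is~\eqref{eq:compare}.

Suppose now that $\Lambda=1$ and that equality holds at $t_1$. Then $\av{u(t_1)}=\av{v(t_1)}$, and so $d\equiv0$ on $[0,t_1]$. Since ${\bf q}>0$, equation~\eqref{eq:d} gives $W\eta=0$ there. Hence $\av\eta=\av{W\eta}=0$, and so $u_i\equiv U$ on $[0,t_1]$ for all~$i$. Differentiating and averaging over~$i$ gives, for almost every $t\le t_1$,
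\[
\av{{\bf p}}+\av{{\bf q}}F(U)=P+QF(U).
\]
Now $\av{{\bf p}}\le P$, $\av{{\bf q}}\le Q$, and $F(U)>0$ for $t>0$. Therefore, $\av{s_p^{1/k}}=\av{s_p}^{1/k}$ and $\av{s_q^{1/k}}=\av{s_q}^{1/k}$. Since the $k$th root is strictly concave, $\s$ is uniform on $[0,t_1]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

Throughout this appendix, the parameters are given by~\eqref{eq:regime}, $L:=\ln(1/\varepsilon)$, and $\kappa:=\frac{\theta}{k-1}$. The next two lemmas do not require the network to be undirected.

\begin{lemma}
\label{lem:upper}
Let $\nu>0$ and $c<\nu^{-k}$. There is a function $\delta(\varepsilon)$, which tends to zero as $\varepsilon\to0$, such that $\Pi[\s]\le\delta(\varepsilon)$ for every promotion that satisfies $\av{f(t)}\le f^{\rm compart}(t;\nu P,\nu Q)$ on $[0,T]$.
\end{lemma}
\begin{proof}
Let $B:=B[\s]$. If $B>\gamma$, the profit is negative. Otherwise, let $t_*$ be the largest $t\in[0,T]$ for which $B\le\gamma e^{-\theta t}$. If $t_*<T$, the discounted income from the sales after $t_*$ is at most $\gamma e^{-\theta t_*}=B$. Hence, whether or not $t_*<T$,
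\[
\Pi[\s]\le\gamma\av{f(t_*)} .
\]
Let $S(t)$ denote either $\av{s_p(t)}$ or $\av{s_q(t)}$. By H\"older's inequality,
\[
\int_0^{t_*}S^{1/k}\,dt\le B^{1/k}\Big(\int_0^{t_*}e^{\kappa t}dt\Big)^{\frac{k-1}k}\le\big(Be^{\theta t_*}\big)^{1/k}I^{\frac{k-1}k}\le\gamma^{1/k}I^{\frac{k-1}k}=\frac{c^{1/k}L}{b_q}.
\]
The function $\phi=f^{\rm compart}(\cdot\,;\nu P,\nu Q)$ satisfies $\phi'\le\nu P+\nu Q\phi$. Therefore,
\[
\av{f(t_*)}\le\nu\Big(\int_0^{t_*}P\Big)\exp\Big(\nu\int_0^{t_*}Q\Big)\le\nu\Big(T+\frac{c^{1/k}L}{b_q}\Big)e^{\nu q_0T}\,\varepsilon^{\,1-\nu c^{1/k}} .
\]
Since $\nu c^{1/k}<1$ and $\gamma=O(L^k)$, the result follows.
\end{proof}

\begin{lemma}
\label{lem:lower}
Let $\nu>0$. Suppose that there are positive, smooth, periodic (possibly constant) vector functions $y(\tau)$ and $g(\tau)$, independent of $\varepsilon$, such that
\begin{equation}
\label{eq:profile}
\frac{dg}{d\tau}+g=y\,Wg,\qquad \|y(\tau)\|_k\le\frac1\nu .
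\end{equation}
If $c>\nu^{-k}$, the profit of the promotion~\eqref{eq:promo} below tends to infinity as $\varepsilon\to0$.
\end{lemma}
\begin{proof}
After multiplying $g$ by a constant, we may assume that $g\le\one$ and $m\one\le y\,Wg\le\one$ for some $m>0$. Fix $A$ such that $1<A<\nu c^{1/k}$, and define
\begin{equation}
\label{eq:promo}
\tau(t):=\frac{AL}{I}\int_0^te^{-\kappa(T-\sigma)}d\sigma,\qquad s_p\equiv0,\qquad s_q^i(t):=\Big(\frac{\tau'(t)\,y_i(\tau(t))}{b_q}\Big)^k .
\end{equation}
Then $\tau(T)=AL$ and $q_i\ge\tau'y_i$. Since $k\kappa=\theta+\kappa$, the cost satisfies
\begin{equation}
\label{eq:cost}
B[\s]\le\Big(\frac{AL}{\nu b_qI}\Big)^k\int_0^Te^{-\theta t-k\kappa(T-t)}dt=\Big(\frac{AL}{\nu b_qI}\Big)^ke^{-\theta T}I=\frac{A^k}{c\nu^k}\,\gamma e^{-\theta T}.
\end{equation}

We claim that $f_i(T)\to1$ for every $i$. The function $\tau/L$ does not depend on~$\varepsilon$. Hence, we can fix $0<t_1<t_2<T$ such that $\tau(t_2)-\tau(t_1)=A_1L$ with $A_1>1$. Let
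\[
\phi'=\tau'\phi(1-\phi),\qquad \phi(t_1)=1-e^{-\varepsilon t_1},\qquad z(t):=\phi(t)\,g(\tau(t)).
\]
External influences alone give $f(t_1)\ge\phi(t_1)\one\ge z(t_1)$. By~\eqref{eq:profile} and $y\,Wg\le\one$,
\[
z'=\tau'\phi\,(y\,Wg-z)\le\tau'\phi\,(\one-z)\,y\,Wg\le(\one-z)({\bf p}+{\bf q}\,Wz).
\]
Thus, $z$ is a subsolution of~\eqref{eq:ode}. This system is cooperative on $[0,1]^K$, and so $f\ge z$ on $[t_1,T]$. Moreover,
\[
\frac{\phi(t_2)}{1-\phi(t_2)}=\big(e^{\varepsilon t_1}-1\big)e^{A_1L}\ge t_1\varepsilon^{1-A_1}\to\infty .
\]
Hence, for small $\varepsilon$, we have $\phi\ge\frac12$ on $[t_2,T]$. Consequently,
\[
-\ln(1-f_i(T))\ge\int_{t_2}^T\tau'y_i\,(Wz)_i\,dt\ge\frac m2\big(\tau(T)-\tau(t_2)\big)\to\infty,
\]
which proves the claim. By~\eqref{eq:parts} and~\eqref{eq:cost},
\[
\Pi[\s]\ge\gamma e^{-\theta T}\Big(\av{f(T)}-\frac{A^k}{c\nu^k}\Big).
\]
The right-hand side tends to infinity, since $A^k<c\nu^k$ and $\gamma\to\infty$.
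\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:threshold}}]
Uniform promotions satisfy the hypothesis of Lemma~\ref{lem:upper} with $\nu=1$. By Theorem~\ref{thm:compare}, all promotions satisfy it with $\nu=\Lambda$. Since $\Pi^{\rm unif}$ and $\Pi^{\rm opt}$ are positive, this proves the two zero limits.

Lemma~\ref{lem:lower} with $y=g=\one$ and $\nu=1$ shows that $\Pi^{\rm unif}\to\infty$ for $c>1$. Finally, let $g:=g_*$ and $y:=g_*^{2-r}/\Lambda$. By Lemma~\ref{lem:EL}, $y\,Wg=g$. Since $(2-r)k=r$, we have $y^k=g_*^r/\Lambda^k$ and $\|y\|_k=1/\Lambda$. Hence, Lemma~\ref{lem:lower} applies with $\nu=\Lambda$, and the promotion~\eqref{eq:promo} has the stated form.
\end{proof}

\section{Proof of Lemma~\ref{lem:mf}}
\label{app:mf}

Attach independent Poisson processes to the nodes, with intensities $p_i(t)$, and to the ordered pairs $(i,j)$, with intensities $q_i(t)w_{ij}$. Node~$i$ adopts at the first time that either its own process has a point, or the process of some pair $(i,j)$ has a point while $j$ is an adopter. This realizes the model~\eqref{eq:stoch}, and adding points can only increase $X(t)$. By the Harris--FKG inequality for Poisson processes~\cite[Theorem~20.4]{LP}, any two increasing functions of $X(t)$ have a nonnegative covariance.

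Let $x_i:=\E[X_i]$ and $C_{ij}:=\Cov(X_i,X_j)\ge0$. For $i\ne j$,
\[
C_{ij}'=\Cov\big((1-X_i)\lambda_i,X_j\big)+\Cov\big(X_i,(1-X_j)\lambda_j\big).
\]
Since $X_i\lambda_i$ and $X_j\lambda_j$ are increasing functions of $X$,
\[
C_{ij}'\le\Cov(\lambda_i,X_j)+\Cov(X_i,\lambda_j)\le\tau'\,(WC+CW)_{ij}.
\]
The matrix $G:=e^{2\tau W}$ satisfies $G'=\tau'(WG+GW)$, and $G_{ii}\ge1\ge C_{ii}$. The off-diagonal entries of $G-C$ vanish at $t=0$, and are supersolutions of a linear system with nonnegative coefficients and forcing. Hence, $C_{ij}\le G_{ij}$ for all $i$ and $j$. The rows of $G$ sum to $e^{2\tau}$, and so
\[
0\le\sum_jw_{ij}C_{ij}\le\omega e^{2\tau}.
\]
Now
\[
x_i'=\E[(1-X_i)\lambda_i]=(1-x_i)\big(p_i+q_i(Wx)_i\big)-q_i\sum_jw_{ij}C_{ij}.
\]
Therefore, $d:=f-x$ satisfies $d(0)=0$ and
\[
d_i'=-\big(p_i+q_i(Wf)_i\big)d_i+(1-x_i)q_i(Wd)_i+q_i\sum_jw_{ij}C_{ij}.
\]
This linear system is cooperative and has a nonnegative forcing, so $d\ge0$. It follows that $d_i'\le\tau'\big((Wd)_i+\omega e^{2\tau}\big)$. The corresponding equation is solved by $\omega(e^{2\tau}-e^\tau)\one$, and so $d_i\le\omega e^{2\tau}$. \qed

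\section{Proof of Theorem~\ref{thm:directed}}
\label{app:directed}

The quadratic form of $W$ equals that of $\frac12(W+W^{\top})$, whose rows are the cyclic shifts of $(\frac49,\frac29,\frac19,\frac29)$. Identify the four-cycle with the square $\{-1,1\}^2$. Then this matrix is the noise operator $T_{1/3}$, which flips each coordinate independently with probability~$\frac13$. Bonami's inequality states that $\av{g,T_{1/3}g}\le\|g\|_{4/3}^2$ for all real functions on $\{-1,1\}^n$ with the uniform measure; see~\cite{Bonami} and~\cite[Chapter~9]{OD}. Hence, $\Lambda=1$.

Let ${\rm i}:=\sqrt{-1}$ and $\zeta_j(\tau):=e^{{\rm i}(\tau+\pi j/2)}$. Then $W\zeta=\chi\zeta$, where $\chi:=\frac13+\frac49{\rm i}$. For small $\delta>0$, define
\[
g:=\one+\delta\operatorname{Re}\zeta,\qquad a:=\operatorname{Re}\big((1+{\rm i})\zeta\big),\qquad b:=\operatorname{Re}(\chi\zeta),\qquad y:=\frac{\one+\delta a}{\one+\delta b}.
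\]
The functions $g$ and $y$ are positive, smooth, and periodic, and $\frac{dg}{d\tau}+g=\one+\delta a=y\,Wg$. Since $\av\zeta=\av{\zeta^2}=0$,
\[
\av a=\av b=0,\qquad \av{a^2}=1,\qquad \av{ab}=\frac12\Big(\frac13+\frac49\Big)=\frac7{18},\qquad \av{b^2}=\frac{|\chi|^2}2=\frac{25}{162}.
\]
Therefore, uniformly in $\tau$,
\[
\|y\|_2^2=1+\delta^2\av{a^2-4ab+3b^2}+O(\delta^3)=1-\frac5{54}\delta^2+O(\delta^3).
\]
Hence, for a small fixed $\delta$, condition~\eqref{eq:profile} holds with some $\nu>1$. Let $c_0:=\nu^{-2}$. By Lemma~\ref{lem:lower}, $\Pi^{\rm opt}\to\infty$ for $c>c_0$. Since $W\one=\one$, Lemma~\ref{lem:upper} with $\nu=1$ applies to uniform promotions, and so $\Pi^{\rm unif}\to0$ for $c<1$. \qed

\end{document}
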